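# Per-arm optimal regret for bandits in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lipschitz MAB problem the arms form a metric space and the expected payoff is a Lipschitz function. Kleinberg, Slivkins and Upfal determined, for each compact space, the best regret exponent that one algorithm can guarantee on all problem instances. We replace this number by the whole frontier of guarantees. Assign to each arm $x$ an arbitrary exponent $g(x)$, to be met when $x$ is the best arm, and prescribe an exponent $\beta$ to be met with an instance-independent constant. For every compact space we give a necessary and sufficient geometric condition for one algorithm to meet all these requirements. In doubling spaces we also determine when the guarantee of the zooming algorithm can be kept. The earlier theorem follows by taking $g$ constant and $\beta=1$. Other consequences are an algorithm that adapts to the local dimension at the best arm, and the exact worst-case price of per-metric optimality.

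**Keywords:** multi-armed bandits, regret, metric spaces, packing dimension, Pareto frontier

## 1 Introduction

A bandit algorithm repeatedly selects an arm and sees a noisy payoff from that arm alone. With infinitely many arms, it can learn only if their payoffs are related. In the *Lipschitz MAB problem* the relation is given by a known metric space $(X,\mathcal D)$, which we take to be compact and of diameter at most $1$. Playing $x\in X$ yields an independent payoff in $[0,1]$ with mean $\mu(x)$. The unknown *payoff function* $\mu$ satisfies $|\mu(x)-\mu(y)|\le\mathcal D(x,y)$.

Let $\Delta(x)=\max\mu-\mu(x)$ be the *gap* of $x$. An algorithm that plays $x_1,x_2,\ldots$ has regret $R_\mu(t)=\mathbb E\sum_{i\le t}\Delta(x_i)$. Its *exponent* on $\mu$ is
$$e(\mu)=\inf\{a>0:\ R_\mu(t)=O_\mu(t^a)\}.$$
Its *uniform exponent* is defined in the same way from $\sup_\mu R_\mu(t)$. Throughout, $\gamma(d)=\frac{d+1}{d+2}$ and $\gamma(\infty)=1$.

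### 1.1 Prior work

On $[0,1]$ the best exponent is $2/3$ (Kleinberg, 2004). General spaces were settled by Kleinberg, Slivkins and Upfal (2019), henceforth KSU. Starting from the covering dimension $\mathrm{COV}$, they define
$$\mathrm{MinCOV}(Y)=\inf_{\emptyset\ne U\text{ open in }Y}\mathrm{COV}(U),\qquad \mathrm{MaxMinCOV}(Z)=\sup_{\emptyset\neq Y\subset Z}\mathrm{MinCOV}(Y).$$
They also introduce the zooming dimension $z(\mu)$, which measures the set of near-optimal arms (see Section 3). Say that an algorithm has the *zooming guarantee* if $e(\mu)\le\gamma(z(\mu))$ for all $\mu$.

**Theorem 1.1 (KSU).** *Let $d=\max(0,\mathrm{MaxMinCOV}(X))$. For each $a>\gamma(d)$, some algorithm has the zooming guarantee and satisfies $e(\mu)\le a$ for all $\mu$. If $d>0$, no algorithm has $\sup_\mu e(\mu)<\gamma(d)$.*

### 1.2 Present scope

The exponent $\gamma(d)$ is set by the hardest part of the space, wherever the best arm happens to be. It also comes with a constant that may depend on $\mu$ in any way. This leaves three questions.

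- **(Q1)** How can the exponent depend on the best arm? If some arms receive a better guarantee, what must the others pay?
- **(Q2)** Which uniform exponent can be guaranteed at the same time?
- **(Q3)** When is all this compatible with the zooming guarantee?

A *profile* is any function $g:X\to[0,1]$; it need not be measurable. An algorithm *achieves* $g$ if, for every $\mu$,
$$e(\mu)\le\sup\{g(x):\ x\text{ is optimal for }\mu\}.$$
We write $L_a=\{x: g(x)\le a\}$.

### 1.3 Our contributions

We adopt the convention that **finite sets have covering dimension $-1$**, so that they correspond to the exponent $\gamma(-1)=0$. Let
$$\mathrm{Dim}(E)=\inf\Big\{\sup_n\mathrm{COV}(E_n):\ E\subset\bigcup_{n\in\mathbb N}E_n\Big\}.$$
This is the packing dimension, except that countable sets get the value $-1$. For $Y\subset Z\subset X$, define the *hull dimension of $Y$ in $Z$* as
$$\mathrm{Dim}(Y\mid Z)=\inf\{\mathrm{Dim}(G\cap Z):\ G\supset Y\text{ is a }G_\delta\text{ subset of }X\}.$$
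A $G_\delta$ set is a countable intersection of open sets. Finally, let $\mathrm{cov}(x)=\inf_{r>0}\mathrm{COV}(B(x,r))$, where $B(x,r)$ is the open ball.

**Full characterization.** Our main result answers (Q1) and (Q2).

**Theorem 1.2.** *Let $\beta\in[\frac12,1]$ and $g:X\to[0,\beta]$. Some algorithm achieves $g$ with uniform exponent at most $\beta$ if and only if*
$$(1-b)\,\big(1+\mathrm{Dim}(L_a\mid L_b)\big)\le a\qquad\text{for all }0\le a\le b<1,\tag{C1}$$
*and, in case $\beta<1$,*
$$(1-\beta)\,(1+\mathrm{cov}(x))\le g(x)\qquad\text{for all }x\in X.\tag{C2}$$
*The conditions remain necessary if the profile is required only on instances with a unique optimal arm.*

Taking $\beta=1$ shows that a profile is achievable exactly when it satisfies (C1). The range of $\beta$ is no restriction, since two arms already force a uniform exponent of at least $1/2$. The next theorem addresses (Q3).

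**Theorem 1.3.** *In the setting of Theorem 1.2, suppose that (C2) holds when $\beta<1$, and that*
$$\gamma(\mathrm{MaxMinCOV}(L_a))\le a\qquad\text{for all }0\le a<1.\tag{C3}$$
*Then one algorithm achieves $g$, has uniform exponent at most $\beta$, and has the zooming guarantee. Conversely, if $X$ is doubling and an algorithm with the zooming guarantee achieves $g$, then (C3) holds.*

**The price of per-metric optimality.** Constant profiles already give more than Theorem 1.1.

**Corollary 1.4.** *Let $X$ be infinite, $d=\mathrm{MaxMinCOV}(X)$ and $\bar d=\mathrm{COV}(X)$. Let $\beta\in[\frac12,1]$ and $0\le a\le\beta$. Exponent at most $a$ on every instance and uniform exponent at most $\beta$ are simultaneously achievable if and only if*
$$a\ge\gamma(d)\qquad\text{and}\qquad\beta\ge1-\frac{a}{\bar d+1}.$$
*Whenever they are, the zooming guarantee can be added.*

For finite $\bar d$, the best uniform exponent is $\gamma(\bar d)$. A per-metric optimal algorithm can therefore attain it only when $d=\bar d$. For example, if $d=1$ and $\bar d=2$, then requiring exponent $2/3$ on each instance raises the best uniform exponent from $3/4$ to exactly $7/9$.

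**Local optimality.** Let $\delta(x)=\inf_{r>0}\mathrm{MaxMinCOV}(B(x,r))$. The global dimension in Theorem 1.1 can be replaced by this local one.

**Corollary 1.5.** *The profile $\gamma(\delta(x))$ is achievable together with the zooming guarantee. It is the pointwise smallest achievable profile that is upper semicontinuous.*

**Favored arms.** Without semicontinuity, trade-offs appear.

**Corollary 1.6.** *Let $Y\subset X$ and $0\le a<b<1$. The profile equal to $a$ on $Y$ and to $b$ elsewhere is achievable if and only if*
$$a\ge\gamma(\mathrm{Dim}(Y)),\qquad b\ge\gamma(\mathrm{MaxMinCOV}(X)),\qquad a\ge(1-b)(1+\mathrm{MaxMinCOV}(Y)).$$

On $[0,1]$, the middle-thirds Cantor set can be given exponent $\gamma(\log_32)\approx0.62$ while every other arm keeps $2/3$. The rationals, although countable, cannot be favored for free. Giving them an exponent $a<2/3$ raises the best common exponent of the other arms to exactly $1-a/2$.

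### 1.4 Discussion

**Limits of the results.** We study exponents, so factors $t^{o(1)}$ are ignored. An algorithm is an abstract decision rule that may depend on $X$, $g$ and $\beta$. We make no claim about running time.

**Map of the paper.** Sections 2 and 3 cover related work and preliminaries. Section 4 proves the necessity claims in Theorems 1.2 and 1.3, and Section 5 proves sufficiency. Section 6 derives the corollaries.

## 2 Related work

**Lipschitz bandits.** Slivkins (2019) surveys the area, including Theorem 1.1. KSU also obtain nearly logarithmic regret on countable compact spaces, which at the level of exponents is the case $d=-1$, $\beta=1$ of Corollary 1.4. Bubeck et al. (2011) and Potfer and Perchet (2026) bound regret through the near-optimal level sets of $\mu$; the latter also exploit a large set of maximizers. Such bounds concern the shape of $\mu$ and are complementary to ours. We know of no earlier characterization of achievable profiles, even on $[0,1]$.

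**Regret frontiers.** The closest work is that of Lattimore (2015), who characterizes arm-dependent worst-case regret for finitely many arms, and of Locatelli and Carpentier (2018) and Hadiji (2019) on unknown smoothness. The expression $1-a/(d+1)$ appears in Hadiji's admissible rates, with $1/d$ as the Hölder exponent. The counting argument in our Lemma 4.2 follows these papers.

Their guarantees are uniform over classes of instances. Our profile guarantees allow instance-dependent constants, so the trade-off vanishes on finite spaces and the exploration budget can be learned from data. The main task is to find exactly where the trade-off survives.

**Other borrowed ideas.** Our subroutine combines phased elimination in a metric space (e.g., Feng, Huang and Wang, 2022), KSU's quotas on active arms, and Hadiji's idea of using fewer arms as time passes. Deciding between hypotheses by enumerating closed sets is in the tradition of Cover (1973) and Dembo and Peres (1994). The link between packing dimension and Baire category is classical (see Falconer, 2003). Lemma 5.1 is a version for sequences of the known description of packing dimension by local dimensions of measures. Lemma 4.3 follows the proof of the uniform boundedness principle.

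## 3 Preliminaries

**Payoffs.** Our lower bounds use 0-1 payoffs. Our algorithm replaces each payoff by a random bit with that mean, so it suffices to analyze 0-1 payoffs as well. Each decision is then a function of finitely many bits, and no measurability issue arises.

We use Hoeffding's inequality, Pinsker's inequality and the chain rule. By the last, the KL-divergence between the laws of the $t$-round history under $\mu$ and $\mu'$ is $\mathbb E_\mu\sum_{i\le t}\mathrm{kl}(\mu(x_i),\mu'(x_i))$, where $\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}$.

**Dimensionality notions.** Let $N_r(E)$ be the least number of sets of diameter less than $r$ that cover $E$. For infinite $E$,
$$\mathrm{COV}(E)=\limsup_{r\to0}\frac{\log N_r(E)}{\log(1/r)}.$$
All our dimensions equal $-1$ on the empty set. An *$r$-packing* is a set with pairwise distances at least $r$. An $r$-packing of $E$ has at most $N_r(E)$ points, and a maximal one has at least $N_{3r}(E)$. The space is *doubling* if every subset can be covered by a bounded number of sets of half its diameter.

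Let $A_r=\{x: r/2<\Delta(x)\le r\}$. The *zooming dimension* $z(\mu)$ is the infimum of all $d\ge0$ with $N_{r/8}(A_r)=O(r^{-d})$. Put
$$\zeta(\rho)=\sum_{r\in\{1,\frac12,\frac14,\ldots\},\ r>\rho}N_{r/8}(A_r).$$
Then $\zeta(\rho)=O(\rho^{-p})$ for every $p>z(\mu)$.

We use the following elementary facts.

- $\mathrm{COV}$ is monotone and unchanged by closure. On a finite union it equals the maximum over the parts. On a countable union, $\mathrm{Dim}$ equals the supremum over the parts.
- If $K$ is compact and $c>\sup_K\mathrm{cov}$, then $K$ has an open neighborhood with $\mathrm{COV}<c$. In particular $\mathrm{COV}(X)=\sup_X\mathrm{cov}$.
- If $U\neq\emptyset$ is open in $Y$, then $\mathrm{MinCOV}(U)\ge\mathrm{MinCOV}(Y)$.
- Closed sets are $G_\delta$, as are finite unions and countable intersections of $G_\delta$ sets. Hence the infimum defining $\mathrm{Dim}(Y\mid Z)$ is attained.

Clearly $\mathrm{Dim}(Y\mid Y)=\mathrm{Dim}(Y)$. At the other extreme we recover the invariant of KSU.

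**Lemma 3.1.** *If $\overline Y\subset Z$, then $\mathrm{Dim}(Y\mid Z)=\mathrm{MaxMinCOV}(Y)$. In particular, $\mathrm{Dim}$ and $\mathrm{MaxMinCOV}$ agree on closed sets.*

*Proof.* Let $G\supset Y$ be $G_\delta$, let $\emptyset\ne Y'\subset Y$, and suppose $G\cap Z\subset\bigcup_nE_n$. The set $P=G\cap\overline{Y'}$ is a $G_\delta$ subset of a compact space, so it is a Baire space. It lies in $G\cap Z$, so some $\overline{E_n}$ contains a nonempty relatively open subset of $P$. That subset meets $Y'$, which is dense in $P$. Hence $\mathrm{COV}(E_n)\ge\mathrm{MinCOV}(Y')$. This proves "$\ge$".

Now let $d>\mathrm{MaxMinCOV}(Y)$. Call an open set $U$ *good* if $Y\cap U$ has a $G_\delta$ superset with $\mathrm{Dim}\le d$. The union $O$ of all good sets is the union of countably many good sets $U_n$, with corresponding supersets $G_n$. The $G_\delta$ set
$$G=O\cap\bigcap_n\big(G_n\cup(X\setminus U_n)\big)$$
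contains $Y\cap O$ and lies in $\bigcup_nG_n$. So $\mathrm{Dim}(G)\le d$.

Suppose $Y'=Y\setminus O$ is nonempty. Then some open $U$ meets $Y'$ and has $\mathrm{COV}(U\cap Y')<d$. The set $G\cup\overline{U\cap Y'}$ shows that $U$ is good, so $U\subset O$, a contradiction. Thus $Y\subset G$, which proves "$\le$". ∎

Between these extremes, the hull dimension depends on how the two sets are placed. In $[0,1]$, $\mathrm{Dim}(\mathbb Q\mid\mathbb Q\cup C)$ equals $-1$ for every closed set $C$ of irrationals. It equals $\log_32$ for the middle-thirds set, in which the rationals are dense.

## 4 Lower bounds

Fix an algorithm that satisfies $e(\mu)\le g(x)$ whenever $x$ is the unique optimal arm of $\mu$. Let $\mathcal F$ be the set of payoff functions with the supremum norm; it is compact by the Arzelà–Ascoli theorem. Let $\mathcal F_x$ be the closed subset on which $x$ is optimal.

For fixed $t$, the regret $R_\mu(t)$ is continuous in $\mu$. Indeed, the laws of the histories under $\mu$ and $\mu'$ are within total variation distance $t\|\mu-\mu'\|$.

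**Definition 4.1.** A function $\mu\in\mathcal F_x$ is *$(a,n)$-stable at $x$* if $R_{\mu'}(t)\le nt^a$ for all $t$ and all $\mu'\in\mathcal F_x$ with $\|\mu'-\mu\|<1/n$. It is *$a$-stable at $x$* if this holds for some $n\in\mathbb N$, and hence for all larger $n$.

We first bound the set of arms at which a single function can be stable. We then show that countably many functions account for all the arms in a suitable $G_\delta$ set.

### 4.1 The trade-off at a stable function

**Lemma 4.2.** *Let $0<a\le b<1$, and let $M=\max\mu\in(0,1)$. Suppose $\mu$ is $(a,n)$-stable at $x_0$ and $(b,n)$-stable at every point of $E$. Then $(1-b)(1+\mathrm{COV}(E))\le a$.*

*Proof.* Let $0<\varepsilon<\min(\frac1{2n},\frac M4)$ and take a $6\varepsilon$-packing of $E$. Removing at most one point leaves a set $P$ at distance at least $3\varepsilon$ from $x_0$. For $y\in P$ put $B_y=B(y,2\varepsilon)$; these balls are disjoint. Define
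$$\mu_0=\max\big\{\min(\mu,M-2\varepsilon),\ M-\varepsilon-\mathcal D(\cdot,x_0)\big\},\qquad \mu_y=\max\{\mu_0,\ M-\mathcal D(\cdot,y)\}.$$
Since $x_0$ and $y$ are optimal for $\mu$, we have $\mu-2\varepsilon\le\mu_0\le\mu_y\le\mu$. Moreover:

- $\mu_0\in\mathcal F_{x_0}$ has maximum $M-\varepsilon$ and equals $M-2\varepsilon$ on each $B_y$;
- $\mu_y\in\mathcal F_y$ has maximum $M$ and equals $\mu_0$ outside $B_y$.

Let $t=\lceil(8n/\varepsilon)^{1/(1-b)}\rceil$, so that $nt^a\le nt^b\le\varepsilon t/8$. Let $T_y$ count the plays in $B_y$ during the first $t$ rounds. Stability gives
$$\varepsilon\sum_{y\in P}\mathbb E_{\mu_0}T_y\le nt^a,\qquad \varepsilon\,\mathbb E_{\mu_y}(t-T_y)\le nt^b.$$
By Markov's inequality, the event $\{T_y\ge t/2\}$ has probability at most $1/4$ under $\mu_0$ and at least $3/4$ under $\mu_y$. By Pinsker's inequality, the divergence between the two laws is at least $1/2$. By the chain rule it is at most $C\varepsilon^2\,\mathbb E_{\mu_0}T_y$, where $C=\frac8{M(1-M)}$. Summing over $y$ gives
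$$|P|\le2C\varepsilon\,nt^a=O\big(\varepsilon^{1-a/(1-b)}\big).$$
If $a\ge1-b$, this shows $\mathrm{COV}(E)\le\frac a{1-b}-1$. Otherwise $P$ is empty for all small $\varepsilon$, so $|E|\le1$ and $\mathrm{COV}(E)=-1$. ∎

### 4.2 Finding stable functions

Fix a countable dense subset of $\mathcal F$. A *mesa* is a function $\min(f,c)$, where $f$ belongs to this subset and $c$ is rational with $0<c<\max f$. There are countably many mesas, and each has its maximum value in $(0,1)$. Let $\mathrm{top}(\mu)$ be the interior of the set of optimal arms of $\mu$.

**Lemma 4.3.** *Let $a>g(x)$. The functions that are $a$-stable at $x$ form a dense open subset of $\mathcal F_x$. The mesas $\mu$ that are $a$-stable at $x$ and have $x\in\mathrm{top}(\mu)$ are dense in $\mathcal F_x$.*

*Proof.* For each $k$, consider the functions $\mu\in\mathcal F_x$ with $\mu<\mu(x)$ outside $B(x,1/k)$. They form an open set by compactness. This set is dense, since it contains $(1-\lambda)\mu+\lambda(1-\mathcal D(\cdot,x))$ for all $\mu\in\mathcal F_x$ and $0<\lambda<1$. So the functions with unique optimal arm $x$ are comeager in $\mathcal F_x$.

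Each such function lies in one of the closed sets $\{\mu\in\mathcal F_x: R_\mu(t)\le nt^a\text{ for all }t\}$. By Baire's theorem, the union of the relative interiors of these sets is dense. This union is exactly the set of functions that are $a$-stable at $x$.

It remains to show that mesas with $x$ in their top are dense in $\mathcal F_x$. Given $\mu\in\mathcal F_x$ and $\eta>0$, choose $f$ in the countable dense set with $\|f-\mu\|<\eta$ and $f(x)>0$. Choose a rational $c\in(0,f(x))$ with $|c-\mu(x)|<\eta$. Then $\min(f,c)$ has $x$ in its top and is within $\eta$ of $\min(\mu,\mu(x))=\mu$. ∎

### 4.3 Necessity of the three conditions

**Proof of (C1).** Fix $0<a\le b<1$. For a mesa $\mu$ and $k\in\mathbb N$, let $U(\mu,k)$ be the union of $\mathrm{top}(\mu')$ over all mesas $\mu'$ that satisfy $\|\mu'-\mu\|<1/k$ and are $a$-stable at some point. Define the $G_\delta$ set
$$G=\bigcap_{\mu,k}\Big(U(\mu,k)\cup\big(X\setminus\mathrm{top}(\mu)\big)\Big).$$
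If $g(x)<a$ and $x\in\mathrm{top}(\mu)$, then $x\in U(\mu,k)$ by Lemma 4.3. Hence $G\supset\{g<a\}$.

Now let $x\in G$ with $g(x)<b$. By Lemma 4.3 there are a mesa $\mu$ with $x\in\mathrm{top}(\mu)$ and an integer $k$ such that every function in $\mathcal F_x$ within $1/k$ of $\mu$ is $b$-stable at $x$. Since $x\in G$, we have $x\in U(\mu,k)$. The mesa $\mu'$ that witnesses this lies in $\mathcal F_x$. It is therefore both $b$-stable at $x$ and $a$-stable at some point.

So $G\cap\{g<b\}$ is covered by the countably many sets
$$\{x:\ \mu'\text{ is }(b,n)\text{-stable at }x\},$$
where $n\in\mathbb N$ and $\mu'$ is a mesa that is $(a,n)$-stable at some point. Lemma 4.2 applies to each of them, and gives
$$(1-b)\big(1+\mathrm{Dim}(G\cap\{g<b\})\big)\le a.$$
For $a_0\le b_0$ with $a_0<a$ and $b_0<b$, it follows that $(1-b)(1+\mathrm{Dim}(L_{a_0}\mid L_{b_0}))\le a$. Let $a\downarrow a_0$ and $b\downarrow b_0$. ∎

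**Proof of (C2).** Suppose the uniform exponent is at most $\beta<1$. Fix $x$, and take $g(x)<a\le b<1$ with $b>\beta$. For large $n$, every function is $(b,n)$-stable at all of its optimal arms. Lemma 4.3 gives a mesa $\mu$ that is $a$-stable at $x$ with $x\in\mathrm{top}(\mu)$. Lemma 4.2 with $E=\mathrm{top}(\mu)$ yields $(1-b)(1+\mathrm{cov}(x))\le a$. Let $a\downarrow g(x)$ and $b\downarrow\beta$. ∎

**Proof of (C3).** Suppose that $X$ is doubling and the algorithm has the zooming guarantee. If (C3) fails, some $Y\subset L_a$ has $\gamma(d)>a$, where $d=\mathrm{MinCOV}(Y)$. Then $d\ge0$, and $d<\infty$ by doubling. Given $\eta>0$, choose $U\ne\emptyset$ open in $Y$ with $\mathrm{COV}(U)\le d+\eta$. Put $Z=\overline U$ and $b=\gamma(d+\eta)$.

Build a new algorithm that runs the given one and, on receiving payoff $\pi$ from arm $x$, reports a bit with mean $\frac12(\pi+1-\mathcal D(x,Z))$. The given algorithm then faces the payoff function $\tilde\mu=\frac12(\mu+1-\mathcal D(\cdot,Z))$.

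Suppose $\mu$ has a unique optimal arm and that it lies in $Z$. Then $\tilde\mu$ has the same unique optimal arm, and its gaps are $\frac12\Delta+\frac12\mathcal D(\cdot,Z)$. So the new algorithm has regret at most $2R_{\tilde\mu}(t)$. Also, every arm with $\tilde\mu$-gap at most $r$ is within $2r$ of $Z$. By doubling, these arms can be covered by $O(N_r(Z))$ sets of diameter less than $r/8$. Thus $z(\tilde\mu)\le d+\eta$.

On instances with a unique optimal arm, the new algorithm therefore achieves the profile equal to $a$ on $U$, to $b$ on $Z\setminus U$, and to $1$ elsewhere. Lemma 3.1 gives $\mathrm{Dim}(U\mid Z)\ge\mathrm{MinCOV}(U)\ge d$. By (C1), $\frac{d+1}{d+\eta+2}\le a$. Letting $\eta\downarrow0$ contradicts $\gamma(d)>a$. ∎

## 5 The algorithm

Assume (C1), and (C2) if $\beta<1$. This covers Theorem 1.3 too: (C3) implies (C1), because $\mathrm{Dim}(L_a\mid L_b)\le\mathrm{Dim}(L_a\mid X)=\mathrm{MaxMinCOV}(L_a)$.

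The algorithm has three parts: a fixed list of arms, a subroutine that explores within a regret budget, and a rule that learns which budget to use.

### 5.1 A list of arms

For a dense sequence $y_1,y_2,\ldots$ in $X$, called the *list*, let $\tau(x,r)=\min\{i:\mathcal D(x,y_i)\le r\}$. Set $s(x)=-1$ if $x$ occurs in the list, and otherwise
$$s(x)=\limsup_{r\to0}\frac{\log\tau(x,r)}{\log(1/r)}.$$

**Lemma 5.1.** *For any sets $E_1,E_2,\ldots\subset X$ there is a list with $s(x)\le\mathrm{Dim}(E_n)$ for all $n$ and all $x\in E_n$.*

*Proof.* Replace each $E_n$ by the members of a sequence of countable covers that approach $\mathrm{Dim}(E_n)$. It then suffices to obtain $s\le\mathrm{COV}(E_n)$ on $E_n$. Drop empty sets, and add $X$ to the family to ensure density.

For each $E_n$, concatenate maximal $2^{-j}$-packings for $j=0,1,\ldots$. If $E_n$ is finite, all its points occur. Otherwise, for $p>\mathrm{COV}(E_n)$, each point of $E_n$ is within $r$ of one of the first $O(r^{-p})$ terms. Place the $i$-th term of the $n$-th sequence at position $2^{n-1}(2i-1)$ of the list. ∎

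Let $Q$ be the set of dyadic rationals in $(0,1)$. For $a\in Q$, let $G_a\supset L_a$ be the intersection, over $b\in Q$ with $b\ge a$, of $G_\delta$ sets attaining $\mathrm{Dim}(L_a\mid L_b)$. Apply Lemma 5.1 to the sets $G_a\cap L_b$. By (C1),
$$(1-b)(1+s(x))\le a\qquad\text{for }a\le b\text{ in }Q\text{ and }x\in G_a\cap L_b.\tag{1}$$

If (C3) holds, we instead use Lemma 3.1 to choose $G_\delta$ sets $G_a\supset L_a$ with $\gamma(\mathrm{Dim}(G_a))\le a$, and apply Lemma 5.1 to them. This gives the following property, which implies (1):
$$\gamma(s(x))\le a\qquad\text{for }a\in Q\text{ and }x\in G_a.\tag{2}$$

### 5.2 Elimination within a budget

The subroutine $\mathrm{ELIM}(T,V,W)$ takes a horizon $T\ge2$, a set $V\subset X$ that contains a list point, and a budget $W\ge1$. Let $y'_0,y'_1,\ldots$ be the subsequence of the list that lies in $V$.

Start with $V_0=V$ and *leader* $\ell_0=y'_0$. Run levels $j=0,1,\ldots$ until $T$ rounds have been used. Level $j$ has radius $r_j=2^{-j}$ and quota $m_j=\lfloor Wr_j\rfloor$, and consists of four steps.

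1. Start with $S_j=\{\ell_j\}$. Call an arm *covered* if it is at distance less than $r_j$ from $S_j$. While $|S_j|\le m_j$ and $V_j$ has an uncovered arm, add such an arm to $S_j$. Give priority to the arms $y'_i$ with $1\le i\le m_j$.
2. Play each $y\in S_j$ for $\lceil64r_j^{-2}\ln T\rceil$ rounds. Let $\hat\mu_j(y)$ be its average payoff, and let $M_j$ be the largest average.
3. If $M_j>\hat\mu_j(\ell_j)+r_j/4$, let $\ell_{j+1}$ be an arm attaining $M_j$. Otherwise let $\ell_{j+1}=\ell_j$.
4. *Keep* the arms $y\in S_j$ with $\hat\mu_j(y)\ge M_j-\frac32r_j$, and set $V_{j+1}=V_j\cap\bigcup_{y\text{ kept}}B(y,r_j)$.

The new leader is kept, so $\ell_{j+1}\in V_{j+1}$. The set $S_j\subset V_j$ is an $r_j$-packing that covers every $y'_i\in V_j$ with $1\le i\le m_j$. Either it covers all of $V_j$, or $|S_j|=m_j+1$.

**Lemma 5.2.** *Let $V$ contain an optimal arm. Suppose $\rho\in(0,1]$ satisfies at least one of:*

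- *(a) $\Delta(y'_i)\le\rho$ for some $0\le i\le W\rho$;*
- *(b) $N_\rho(V)\le W\rho$;*
- *(c) $\zeta(\rho)\le W\rho$.*

*Then the expected regret of $\mathrm{ELIM}(T,V,W)$ is at most*
$$2+32\rho T+O(\log^2T)\cdot\min\{W,\ \zeta(\rho)/\rho\},$$
*with an absolute constant in the $O(\cdot)$.*

*Proof.* By Hoeffding's inequality, each completed average is within $r_j/8$ of its mean except with probability $2T^{-2}$. There are at most $T$ averages, so failures contribute at most $2$ to the expected regret. Assume that none occurs.

Step 3 then never increases the gap of the leader. Note also that $W\rho<1$ implies $\Delta(\ell_0)\le\rho$. Indeed, in that case (a) forces $i=0$, (b) is impossible, and (c) forces all gaps to be at most $\rho$.

Call level $j$ *coarse* if $r_j\ge4\rho$. A *witness* at level $j$ is a covered arm $w\in V_j$ with $\Delta(w)\le\rho$.

*Claim 1. If a completed coarse level $j$ has a witness $w$, then $w\in V_{j+1}$ and $\Delta\le8r_{j+1}$ on $V_{j+1}$.*

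An arm $y\in S_j$ that covers $w$ has gap at most $\frac54r_j$. Hence
$$\max\mu-\tfrac{11}8r_j\le\hat\mu_j(y)\le M_j\le\max\mu+\tfrac18r_j.$$
So $y$ is kept and $w\in V_{j+1}$. Every kept arm has gap at most $(\frac{11}8+\frac32+\frac18)r_j=3r_j$. Thus $\Delta\le4r_j=8r_{j+1}$ on $V_{j+1}$.

*Claim 2. If $\Delta\le8r_j$ on $V_j$, then at most $\zeta(\rho)$ arms of $S_j$ have gap above $\rho$.*

Such an arm lies in $A_r$ for a power of two $r$ with $\rho<r\le\min(1,8r_j)$. A set of diameter less than $r/8$ contains at most one arm of $S_j$.

*Claim 3. Every coarse level that is reached has a witness.*

We use induction and Claim 1. If $\Delta(\ell_0)\le\rho$, the leader is always a witness. Otherwise there are three cases.

- Under (a), $1\le i\le m_j$, so $y'_i$ is a witness at each coarse level.
- Under (b), $|S_j|\le N_\rho(V)<m_j+1$. So $S_j$ covers $V_j$, and an optimal arm is a witness at each coarse level.
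- Under (c), we know inductively that $V_j$ contains an arm of gap at most $\rho$, and that $\Delta\le8r_j$ on $V_j$. If $S_j$ covers $V_j$, that arm is a witness. If not, $|S_j|=m_j+1>\zeta(\rho)$, and $S_j$ contains a witness by Claim 2.

We can now sum the regret. The bound $\Delta\le8r_j$ on $V_j$ holds at all coarse levels and at the first level that is not coarse. From that level on, every play has gap at most $32\rho$.

At a coarse level, at most $\min\{2Wr_j,\zeta(\rho)\}$ arms of $S_j$ have gap above $\rho$. (If $m_j=0$, then $W\rho<1$ and there are none.) Each costs $O(r_j^{-1}\log T)$, so together they cost $O(\log T)\min\{W,\zeta(\rho)/\rho\}$. Only $O(\log T)$ levels are reached. All remaining plays cost at most $32\rho T$ in total. ∎

### 5.3 Learning the budget

For $a\in Q$, the set $X\setminus G_a$ is a countable union of closed sets; label these *up*. The set $\{x:\gamma(s(x))<a\}$ is also a countable union of closed sets. It is the union of the singletons $\{y_i\}$ and the sets
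$$\{x:\ \tau(x,r)\le nr^{-p}\text{ for all }0<r\le1\},$$
for $n\in\mathbb N$ and rational $p\ge0$ with $\gamma(p)<a$. Each of the latter is an intersection of finite unions of closed balls. Label the singletons and these sets *down*.

For each $a$, fix one enumeration of all its labeled sets. If $V$ contains a list point, the *vote at $a$* is the label of the first set in this enumeration that meets $V$.

**The full algorithm.** Run phases $k=1,2,\ldots$. In phase $k$, let $T=2^k$ and
$$\varepsilon_k=\max\Big\{k^{-1/2},\ \max_{x\in X}\min_{i\le k}\mathcal D(x,y_i)\Big\}.$$
By density and compactness, $\varepsilon_k\to0$.

1. *Localize.* Play each of $y_1,\ldots,y_k$ for $k^2$ rounds. Let $\hat\mu(x)$ be the average payoff of the one nearest to $x$, taking the least index in a tie. Set $V=\{x:\hat\mu(x)\ge\max\hat\mu-5\varepsilon_k\}$. This set contains a list point.
2. *Bisect.* Starting from $[0,1]$, halve the current closed interval $k$ times. Keep the upper half if the vote at the midpoint is up, and the lower half otherwise. Let $a_k$ be the final left endpoint.
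3. *Eliminate.* With $\rho_0=T^{\beta-1}$, run $\mathrm{ELIM}(T,V,W)$ for
$$W=\max\big\{T^{\min(a_k,\beta)},\ N_{\rho_0}(V)/\rho_0\big\}.$$

Call the phase *clean* if every average in step 1 is within $k^{-1/2}$ of its mean. This fails with probability at most $2ke^{-2k}\le2/T$. In a clean phase $\|\hat\mu-\mu\|\le2\varepsilon_k$, so
$$\{\Delta\le\varepsilon_k\}\subset V\subset\{\Delta\le9\varepsilon_k\}.\tag{3}$$

Fix $\mu$, and let $X^*$ be its set of optimal arms. Below, *eventually* means "in every clean phase $k\ge k_0$", for a deterministic $k_0$ that may depend on $\mu$. By (3) and compactness, $V$ eventually lies in any given neighborhood of $X^*$. Define
$$H=\sup_{X^*}g,\qquad s=\inf_{x\in X^*}s(x),$$
$$u=\inf\big(\{a\in Q:X^*\subset G_a\}\cup\{1\}\big),\qquad v=\min(u,\gamma(s)).$$
For $a\in Q$ with $a>H$ we have $X^*\subset L_a\subset G_a$. Hence $v\le u\le H\le\beta$.

The profile is arbitrary, so we cannot hope to estimate $H$. The next lemma shows that bisection reaches the interval $[v,H]$, and that even the lower end is a large enough budget exponent.

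**Lemma 5.3.**

- *(i) If $H<1$, then $\gamma(s)\le H$ and $(1-H)(1+s)\le v$.*
- *(ii) For each $\eta>0$, eventually $v-\eta\le a_k\le H+\eta$.*

*Proof.* (i) Take $a\in Q$ with $X^*\subset G_a$, and $b\in Q$ with $b\ge\max(a,H)$. By (1), $(1-b)(1+s)\le a$. Let $b\downarrow\max(a,H)$ and then $a\downarrow u$. This gives $(1-H)(1+s)\le u\le H$, and so $\gamma(s)\le H$. Consequently we also have
$$(1-H)(1+s)\le(1-\gamma(s))(1+s)=\gamma(s).$$

(ii) Fix $a\in Q$. If $a<v$, then $X^*$ meets an up set and no down set. If $a>H$, then $X^*$ meets no up set, and by (i) it meets a down set.

In either case, take the first set in the enumeration that meets $X^*$. The finitely many earlier sets are closed and disjoint from $X^*$, so eventually they miss $V$. Since $V\supset X^*$, the vote is eventually up if $a<v$, and eventually down if $a>H$.

Fix $m$. Eventually this conclusion holds for all the finitely many midpoints that can occur in the first $m$ bisections. Each of these bisections then preserves the property that the interval meets $[v,H]$; when the midpoint lies in $[v,H]$, either half does so. Hence $a_k$ is within $2^{-m}$ of $[v,H]$. ∎

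### 5.4 Regret analysis

Localization and unclean phases cost at most $k^3+2$ in expectation in phase $k$. The first $t$ rounds lie in phases $k\le1+\log_2t$. So if ELIM has expected regret $O(T^c)$ in clean phases, for some $c>0$, the total regret is $O(t^c)$. The latter bound is uniform in $\mu$ if the former is.

**The uniform exponent.** Let $\beta<1$. By (C2), $g\le\beta$ and $\beta\ge\frac12$,
$$(1-\beta)\big(1+\max(0,\mathrm{COV}(X))\big)\le\beta.$$
Hence $W\le\max\{T^\beta,N_{\rho_0}(X)/\rho_0\}\le T^{\beta+o(1)}$, uniformly in $\mu$. Condition (b) of Lemma 5.2 holds for $\rho=\rho_0$ by the choice of $W$. So ELIM has regret at most $T^{\beta+o(1)}$ in every clean phase, uniformly in $\mu$.

**The profile.** We may assume $H<1$. If all optimal arms are isolated, then $X^*$ is open. Eventually $V=X^*$, and ELIM has no regret.

Otherwise $c=\sup_{X^*}\mathrm{cov}\ge0$. We first bound the budget from above. If $\beta=1$, the second term in $W$ is bounded. If $\beta<1$, then (C2) gives $(1-\beta)(1+c)\le H$. For each $c'>c$, the set $V$ eventually lies in a fixed set with $\mathrm{COV}<c'$. So the second term is at most $T^{H+o(1)}$. Together with Lemma 5.3(ii), this gives
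$$T^{v-o(1)}\le W\le T^{H+o(1)}.$$

Fix $b\in(H,1)$ and let $\rho=T^{b-1}$. We check that condition (a) of Lemma 5.2 eventually holds.

- If $s=-1$, the list contains an optimal arm. The finitely many terms before the first such arm eventually lie outside $V$. Then $y'_0$ is optimal.
- If $s\ge0$, Lemma 5.3(i) gives $(1-b)(1+s)<v$. Choose $p>s$ with $(1-b)(1+p)<v$, and an optimal arm $x$ with $s(x)<p$. Eventually $\tau(x,\rho)\le\rho^{-p}\le W\rho$ and $\rho\le\varepsilon_k$. The list term with index $\tau(x,\rho)$ then has gap at most $\rho$, and it lies in $V$ by (3).

Lemma 5.2 bounds the regret by $O(\rho T+W\log^2T)=O(T^b)$. Letting $b\downarrow H$ gives $e(\mu)\le H$. This completes the proof of Theorem 1.2. ∎

**The zooming guarantee.** Assume (C3). By (2), $\gamma(s)\le u$, so $v=\gamma(s)$. Fix a finite $d>z(\mu)$ and let $\rho=T^{-1/(d+2)}$. If $s=-1$, condition (a) eventually holds as above.

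Otherwise let $\sigma=\min(s,z(\mu))\in[0,d)$. By Lemma 5.3(ii), $W\ge T^{\gamma(\sigma)-o(1)}$. Since $\sigma<d$, we can choose $p>\sigma$ with $\frac{p+1}{d+2}<\gamma(\sigma)$. Then $\rho^{-p}=o(W\rho)$. If $\sigma=s$, condition (a) eventually holds by the argument in the second bullet above. If $\sigma=z(\mu)$, then $\zeta(\rho)=O(\rho^{-p})$, and condition (c) eventually holds.

In all cases, Lemma 5.2 bounds the regret by
$$O\big(\rho T+\rho^{-d-1}\log^2T\big)=O\big(T^{\gamma(d)}\log^2T\big).$$
Letting $d\downarrow z(\mu)$ completes the proof of Theorem 1.3. ∎

## 6 Proofs of the corollaries

**Corollary 1.4.** For $g\equiv a$, every sublevel set is $\emptyset$ or $X$. By Lemma 3.1, (C1) and (C3) both reduce to $a\ge\gamma(d)$. Since $\sup_X\mathrm{cov}=\bar d$, condition (C2) reduces to $(1-\beta)(1+\bar d)\le a$. ∎

**Corollary 1.5.** Let $Y\subset\{\delta\le d\}$ be nonempty, and let $d'>d$. Some ball $B$ around a point of $Y$ has $\mathrm{MaxMinCOV}(B)<d'$. Then $\mathrm{MinCOV}(Y)\le\mathrm{MinCOV}(Y\cap B)<d'$. Thus $\mathrm{MaxMinCOV}(\{\delta\le d\})\le d$, which gives (C3). The function $\delta$ is upper semicontinuous by its definition.

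Conversely, let $g$ be achievable and upper semicontinuous, and let $g(x)<a<1$. Some closed ball $K$ of positive radius around $x$ lies in $L_a$. By Lemma 3.1, $\delta(x)\le\mathrm{Dim}(K)\le\mathrm{Dim}(L_a)$. Condition (C1) with $b=a$ now gives $\gamma(\delta(x))\le a$. Let $a\downarrow g(x)$. ∎

**Corollary 1.6.** The only possible sublevel sets are $\emptyset$, $Y$ and $X$. So (C1) needs checking only at the pairs $(a,a)$, $(b,b)$ and $(a,b)$. The corresponding hull dimensions are $\mathrm{Dim}(Y)$ and, by Lemma 3.1, $\mathrm{MaxMinCOV}(X)$ and $\mathrm{MaxMinCOV}(Y)$. ∎

## 7 Conclusions

A guarantee on a set of arms limits exploration on a $G_\delta$ set around them. The dimensions of these sets determine which profiles are achievable, and the local covering dimension determines their worst-case price.

Two questions remain open. First, when several arms are optimal we charge the largest of their exponents. Charging the smallest is a stronger requirement, which we have not characterized. Second, we do not have an exact condition for keeping the zooming guarantee in spaces that are not doubling.

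## References

- S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. X-armed bandits. *JMLR*, 2011.
- T. Cover. On determining the irrationality of the mean of a random variable. *Ann. Statist.* 1(5):862–871, 1973.
- A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* 22(1):106–117, 1994.
- K. Falconer. *Fractal Geometry*, 2nd edition. Wiley, 2003.
- Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. *NeurIPS*, 2022.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019. arXiv:1905.10221.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.
- R. Kleinberg, A. Slivkins and E. Upfal. Bandits and experts in metric spaces. *J. ACM*, 2019. arXiv:1312.1277.
- T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015. arXiv:1511.00048.
- A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
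- M. Potfer and V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.
- A. Slivkins. Introduction to multi-armed bandits. *Found. Trends Mach. Learn.*, 2019. arXiv:1904.07272.
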